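# AGGREGATION OF DEVIATION MEASURES FROM FINITELY MANY CONTINUOUS STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

When independent units each report their standard deviation, the standard deviation of their total can be calculated. We ask which other deviation measures allow such a calculation if every unit may send, once, any finite list of statistics continuous in its outcomes, and the lists may be combined by any rule. The measures considered are law-invariant and lower semicontinuous on an atomless space, and finite on simple random variables.

Among those finite on $\mathcal L^2$, only the multiples of standard deviation can be aggregated exactly. Only those equivalent to it can be aggregated within a factor independent of the number of units. Among the coherent ones, both statements hold with the lower range $EX-\inf X$ in place of standard deviation. For measures finite on $\mathcal L^p$, $2\le p<\infty$, exact aggregation singles out the functions of the first $\lfloor p\rfloor$ moments.

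For CVaR-deviation, the smallest error factor attainable with $n$ units and $k$ numbers per unit has the order $n^{1/(4k)}$, with constants depending only on the level. Reports with length of order $\log n$ are necessary and sufficient for any fixed relative accuracy.

**Keywords:** *deviation measures, coherent risk measures, risk aggregation, standard formulas, conditional value-at-risk, cumulants, Borsuk–Ulam theorem.*

## 1 Introduction

Standard deviation owes much of its position in finance to a rule of calculation. If a firm consists of independent units, each has to disclose just one number, and the figure for the firm is the square root of a sum of squares. Nobody at the center needs to see a distribution.

Rockafellar, Uryasev and Zabarankin [16] placed standard deviation in a large class of *deviation measures*. They identified those that correspond to the coherent risk measures of Artzner, Delbaen, Eber and Heath [2], and showed that duality and optimality conditions extend to the class. Standard deviation is not coherent, whereas the deviation derived from conditional value-at-risk, CVaR, is. Can one pass to a coherent measure and still have a rule of calculation?

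Practice proceeds as if such rules were available. The standard formula of Solvency II combines stand-alone capital figures through a square root, with known defects [14]. The failure of one formula does not exclude a better one, however. The units might also be asked for skewness, kurtosis and a dozen quantiles, and the center might process these in some more ingenious way.

This paper treats all such proposals together. Each unit sends a single report of $k$ numbers. The numbers depend only on its distribution and vary continuously with its outcomes, and the rule that combines them is arbitrary. We work with law-invariant, lower semicontinuous deviation measures on an atomless space, and settle the question in two classes.

For measures finite on $\mathcal L^2$, an exact rule exists only for multiples of standard deviation. For coherent measures it exists only for multiples of the lower range, so the associated risk measure must be a mixture of expected loss and worst-case loss. These are the first two examples of [16]. Tolerating an error by any fixed factor, uniformly in the number of units, adds only the measures that already lie within constant factors of these two. In both classes, then, finitely many numbers suffice only when one number does. The negative statements also apply to rules for dependent units, provided independence is among the cases they cover.

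For CVaR we determine the cost of this obstruction. With $n$ independent units the best possible error factor has the order $n^{1/(4k)}$. In the other direction, a report of CVaR values at $O(\log n)$ levels achieves any fixed relative accuracy.

The closest earlier results prescribe the form of the rule. Gerber and Goovaerts [7] studied premiums that add over independent risks, and Mu, Pomatto, Strack and Tamuz [13] classified the monotone additive statistics. Whitmeyer [20] showed that additivity and monotonicity in convex order single out the variance on centered laws with finite $p$th moment, $p\ge2$. Mattner [11] proved that continuous homomorphisms from the laws with finite $r$th moment into Hausdorff groups factor through the first $r$ cumulants. Our Theorem 1 has a similar conclusion, but the reports need not lie in a group or obey any law of composition. Inequalities such as Rosenthal's [17] are approximate rules of a prescribed form, and their scope among rearrangement-invariant norms is examined in [4], [8].

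Several of our tools are borrowed. Counting the real numbers in a message goes back to work such as [12] and [1], the latter using ranks of derivatives. The Borsuk–Ulam theorem is used against continuous encodings in [6]. Convolution with a law whose characteristic function has compact support is a classical device; see [18]. The optimal report for CVaR is built from the $K$-function of Klass [9].

We begin with the model and some examples. We then treat exact rules, go on to rules with bounded error, and finish with the rates for CVaR.

## 2 Deviation and Aggregation

The probability space $(\Omega,\mathcal M,P)$ is atomless. A random variable (r.v.) is *simple* if it takes finitely many values. Following [16], a *deviation measure* is a functional $\mathcal D:\mathcal L^2\to[0,\infty]$ such that

(D1) $\mathcal D(X+c)=\mathcal D(X)$ for constants $c$,

(D2) $\mathcal D(0)=0$ and $\mathcal D(aX)=a\mathcal D(X)$ for $a>0$,

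(D3) $\mathcal D(X+X')\le\mathcal D(X)+\mathcal D(X')$,

(D4) $\mathcal D(X)>0$ for nonconstant $X$.

Its risk measure is $\mathcal R(X)=\mathcal D(X)-EX$. By [16, Theorem 1], $\mathcal R$ is coherent exactly when

(D5) $\mathcal D(X)\le\mathcal D_0(X):=EX-\inf X$ for all $X$,

and $\mathcal D$ is then called coherent too. Two deviation measures are *equivalent* if each is at most a constant multiple of the other.

**Throughout, deviation measures are assumed to be law-invariant, lower semicontinuous, and finite on simple r.v.'s.** We may therefore apply them to laws and introduce independent copies freely. We write $\sigma$ for standard deviation, $G$ for a standard normal r.v., and $X^{(n)}$ for a sum of $n$ independent copies of $X$. For $0<\alpha\le1$,

$$\mathrm{CVaR}_\alpha(X)=\max\{-E[X\,|\,B] : P(B)=\alpha\},\qquad \mathrm{CVaR}^\Delta_\alpha(X)=\mathrm{CVaR}_\alpha(X)+EX,$$

and $\mathrm{CVaR}_0(X)=-\inf X$. Four standard facts will be used.

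(F1) $\mathcal D(E[X\,|\,\mathcal G])\le\mathcal D(X)$ for every sub-$\sigma$-field $\mathcal G$; see [5]. With lower semicontinuity and martingale convergence, this shows that $\mathcal D$ is determined by its values on simple r.v.'s.

(F2) If the $U_j$ are independent and $0\le\theta_j\le1$, then $\mathcal D(\sum\theta_jU_j)\le\mathcal D(\sum U_j)$. For $\theta_j\in\{0,1\}$ this follows from F1 and D1, and in general it follows by convexity.

(F3) If $\mathcal D$ is finite on $\mathcal L^p$, $2\le p<\infty$, then $\mathcal D(X)\le C\|X-EX\|_p$, so $\mathcal D$ is Lipschitz on $\mathcal L^p$. The reason is that a finite, lower semicontinuous convex functional on a Banach space is continuous.

(F4) If $\mathcal D$ is coherent, there is a weakly compact set $\Lambda$ of probability measures on $[0,1]$ with

$$\mathcal R(X)=\sup_{\lambda\in\Lambda}\mathcal R_\lambda(X),\qquad \mathcal R_\lambda(X)=\int_{[0,1]}\mathrm{CVaR}_\alpha(X)\,d\lambda(\alpha).$$

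For bounded $X$ this is Kusuoka's theorem [10]. The integrand is then continuous on $[0,1]$, so the supremum is attained. The formula extends to $\mathcal L^2$ through the approximation in F1 and monotone convergence.

We also use the Borsuk–Ulam theorem: a continuous map from a sphere in $\mathbb R^{k+1}$ into $\mathbb R^k$ takes equal values at some antipodal pair.

**Definition 1** (reports). *A report of length $k$ is a law-invariant map $T$ from the simple r.v.'s into $\mathbb R^k$ that is continuous on every finite-dimensional space of simple r.v.'s.*

Continuity is thus required only as the outcomes move with the scenario probabilities held fixed. Moments, value-at-risk, CVaR and expectations of continuous functions all qualify. Some condition is indispensable, since a single discontinuous statistic can encode an entire law.

**Definition 2** (aggregation). *The error factor $\Delta_{\mathcal D}(n,k)$ is the infimum of the numbers $K$ for which there are reports $T_1,\dots,T_n$ of length $k$ and a function $F$ such that*

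$$\mathcal D(X_1+\dots+X_n)\le F\big(T_1(X_1),\dots,T_n(X_n)\big)\le K\,\mathcal D(X_1+\dots+X_n)$$

*for all independent simple $X_1,\dots,X_n$. The measure $\mathcal D$ is exactly aggregable if $K=1$ can be attained for $n=2$ and some $k$. It is boundedly aggregable if $\sup_n\Delta_{\mathcal D}(n,k)<\infty$ for some $k$.*

The reports and the rule may depend on $\mathcal D$ and $n$, and no regularity is asked of $F$. Since the mean can be appended to any report, exact aggregation of $\mathcal D$ is equivalent to exact aggregation of $\mathcal R$.

**Example 1** (standard deviation and lower range). *The measures $\sigma$ and $\mathcal D_0$ have exact rules with $k=1$ for every $n$, because $\sigma^2$ and $\mathcal D_0$ add over independent r.v.'s. Every measure equivalent to one of them is therefore boundedly aggregable.*

**Example 2** (higher moments). *The measure $\|X-EX\|_4$ is exactly aggregable from four moments. The measure $\|X-EX\|_3$ is boundedly aggregable with $k=2$, but is not exactly aggregable.*

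**Detail.** Bounded aggregation of the second measure is Rosenthal's inequality [17]. Exact aggregation is excluded by Theorem 1 below, since symmetric laws with equal variances can have different third absolute moments. □

**Example 3** (intermediate power rules). *For $1<s<2$, the deviation measure*

$$\mathcal D(X)=\Big(\int_0^\infty \log E e^{t(EX-X)}\,\frac{dt}{t^{1+s}}\Big)^{1/s}$$

*satisfies $\mathcal D(X+Y)^s=\mathcal D(X)^s+\mathcal D(Y)^s$ for independent $X,Y$.*

**Detail.** The integral is a mixture of exponential premium loadings, in the spirit of [7], [13]. It is convex, additive over independent r.v.'s, homogeneous of degree $s$, positive off the constants, and lower semicontinuous by Fatou's lemma. For bounded $X$ it is finite, because the logarithm is $O(t^2)$ at zero and $O(t)$ at infinity. Its $s$th root is therefore a deviation measure. □

This last measure is infinite at $G$ and, by Theorem 2 below, is not coherent. It shows that the theorems to come need hypotheses such as finiteness or coherency.

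## 3 Exact Aggregation

**Theorem 1** (exact aggregation of finite measures). *Let $\mathcal D$ be finite on $\mathcal L^p$, where $2\le p<\infty$. Then $\mathcal D$ is exactly aggregable if and only if, for $X\in\mathcal L^p$, the value $\mathcal D(X)$ depends only on the first $\lfloor p\rfloor$ moments of $X$. In particular, the exactly aggregable measures that are finite on $\mathcal L^2$ are the positive multiples of $\sigma$.*

**Proof.** Sufficiency is clear, since the units can report their moments. The last assertion follows from the first by D1 and D2. We prove necessity, with $m=\lfloor p\rfloor$ and with $T$, of length $k$, the report of the first unit.

Let $\mathcal P$ be the set of laws with finite $p$th moment, metrized by the $\mathcal L^p$ distance between quantile functions. Convolution is continuous on $\mathcal P$, and so is $\mathcal D$, by F3. Define

$$\mu\sim\mu'\quad\Longleftrightarrow\quad \mathcal D(\mu*\nu)=\mathcal D(\mu'*\nu)\ \text{ for all }\nu\in\mathcal P.$$

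This equivalence relation is closed. It is preserved by convolution and, owing to D2, by positive dilations. Simple laws with equal reports are equivalent, because the simple laws $\nu$ are dense.

*Step 1: every continuous map $z\mapsto\mu_z$ from a sphere in $\mathbb R^{k+1}$ into $\mathcal P$ has a point with $\mu_z\sim\mu_{-z}$.*

Let $q_z$ be the quantile function of $\mu_z$, and let $A_N$ average over $N$ equal subintervals of $(0,1)$. The map $z\mapsto T(A_Nq_z)$ is continuous, so it agrees at some pair $\pm z_N$. Pass to a convergent subsequence of the $z_N$. The $A_N$ are contractions of $\mathcal L^p(0,1)$ that converge strongly to the identity, and the claim follows from the closedness of $\sim$.

*Step 2: a space of neutral directions of finite codimension.*

Let $L^1_w$ be the space of real functions on $\mathbb R$ integrable against $w(x)=(1+|x|)^p$, and write $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$. For $0\le f\in L^1_w$, let

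$$\Pi(f)=e^{-\int f}\sum_{j\ge0}f^{*j}/j!$$

be the compound Poisson law, with characteristic function $\exp(\hat f-\hat f(0))$. We have $\Pi(f+f')=\Pi(f)*\Pi(f')$. Since $w$ is submultiplicative, $\Pi$ is continuous for $w$-weighted total variation, and hence as a map into $\mathcal P$.

Put $\pi(x)=(1+|x|)^{-p-2}$. Let $\mathcal E\subset L^1_w$ be the space with norm $\|f/\pi\|_\infty$. Let $\mathcal E_+$ be the open convex cone of those $f\in\mathcal E$ with $f\ge c\pi$ for some $c>0$. Call $g\in\mathcal E$ *neutral* if

$$\Pi(f+tg)\sim\Pi(f)\quad\text{whenever } t\in\mathbb R\text{ and } f,\ f+tg\in\mathcal E_+ .$$

By connectedness it is enough to check this, at each $f$, for small $|t|$. The neutral elements therefore form a linear subspace $\mathcal N$. It is invariant under the dilations $g\mapsto a^{-1}g(\cdot/a)$, which are automorphisms of $\mathcal E$ and $\mathcal E_+$.

The subspace $\mathcal N$ is closed in $\mathcal E$ for the norm of $L^1_w$. Indeed, let $g_j\in\mathcal N$ tend to $g\in\mathcal E$ in that norm, and let $f,f+tg\in\mathcal E_+$. For $f_j=f+|t|\,|g_j-g|$, both $f_j$ and $f_j+tg_j$ belong to $\mathcal E_+$. We can then pass to the limit in $\Pi(f_j+tg_j)\sim\Pi(f_j)$.

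We claim that $\mathcal N$ has codimension at most $k$. Take the unit sphere of any $(k+1)$-dimensional subspace of $\mathcal E$. Step 1, applied to $g\mapsto\Pi(g^+/j)$, gives $g_j$ on the sphere with

$$\Pi(g_j^+/j)\sim\Pi(g_j^-/j).$$

Pass to a subsequence with $g_j\to g\ne0$. Taking convolution powers of order $\lfloor tj\rfloor$ yields in the limit $\Pi(tg^+)\sim\Pi(tg^-)$ for every $t>0$. If $f$ and $f+tg$ are nonnegative, then $f\ge tg^-$. Convolving with $\Pi(f-tg^-)$ gives $\Pi(f+tg)\sim\Pi(f)$. Negative $t$ is handled by exchanging the endpoints. Thus $\mathcal N$ meets every $(k+1)$-dimensional subspace nontrivially, which proves the claim.

*Step 3: every $g\in\mathcal E$ with $\int x^jg(x)\,dx=0$ for $j=0,\dots,m$ is neutral.*

Let $\mathcal J_R$ consist of the real Schwartz functions with $\hat g=0$ on $[-R,R]$. The spaces $\mathcal N+\mathcal J_R$, $R>0$, are nested. They are also dilates of one another, so they have the same finite codimension. Hence they all coincide.

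Fix a Schwartz probability density whose characteristic function is supported in $[-1,1]$. Its dilates give laws $\zeta_R$, with characteristic functions supported in $[-R,R]$, that tend to $\delta_0$ in $\mathcal P$ as $R\to\infty$.

Let $g\in\mathcal J_r$. For any $R$ we can write $g=g_0+g_1$ with $g_0\in\mathcal N$ and $g_1\in\mathcal J_R$. For $f\in\mathcal E_+$ and small $|t|$, comparison of characteristic functions gives

$$\Pi(f+tg)*\zeta_R=\Pi(f+tg_0)*\zeta_R\sim\Pi(f)*\zeta_R.$$

By connectedness, the two outer laws are equivalent whenever $f+tg\in\mathcal E_+$. Letting $R\to\infty$ shows that $g\in\mathcal N$.

A continuous linear functional on $L^1_w$ is given by a function $h$ with $|h|\le Cw$. If it annihilates every $\mathcal J_r$, the distribution $\hat h$ is supported at the origin. Then $h$ is a polynomial, necessarily of degree at most $m$. The Hahn–Banach theorem and the closedness of $\mathcal N$ finish this step.

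*Step 4: simple laws $\mu_0,\mu_1$ with the same first $m$ moments are equivalent.*

Let $\mu_s=(1-s)\mu_0+s\mu_1$ have characteristic function $\varphi_s$. Assume first that the meromorphic function $\psi=\varphi_1/\varphi_0$ is not real-valued on the real line. Fix $R,\eta>0$. On $[-2R,2R]$ the function $\psi$ is real at only finitely many points. So for all $s\in(0,1)$ outside a finite set,

$$v=\frac{\psi-1}{1-s+s\psi}$$

is analytic on that interval, the poles of $\psi$ giving removable singularities. Moreover $\varphi_{s+h}=\varphi_s(1+hv)$ and $v(-\xi)=\overline{v(\xi)}$, while $v(\xi)=O(\xi^{m+1})$ at zero.

Take a smooth, even, real function $\chi$ that equals $1$ on $[-R,R]$ and is supported in $(-2R,2R)$. For small $|h|$, define $g_h$ by $\hat g_h=\chi\log(1+hv)$. This is a real Schwartz function, it is neutral by Step 3, and it tends to zero in $\mathcal E$ as $h\to0$. Thus, for small $|h|$,

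$$\mu_{s+h}*\Pi(\eta\pi)*\zeta_R=\mu_s*\Pi(\eta\pi+g_h)*\zeta_R\sim\mu_s*\Pi(\eta\pi)*\zeta_R.$$

The class of the last law is locally constant in $s$ off a finite set. By closedness it is constant on $[0,1]$. Letting $\eta\to0$ and $R\to\infty$ gives $\mu_0\sim\mu_1$.

Now suppose $\psi$ is real-valued. Let $\nu_0$ be uniform on $\{0,\dots,2m+1\}$, and obtain $\nu_1$ by adding a small nonzero multiple of $\sum_j(-1)^j\binom{2m+1}{j}\delta_j$. These laws share their first $2m$ moments. The ratio of their characteristic functions is $1+c(i\xi)^{2m+1}+\cdots$ with real $c\ne0$, so it is not real-valued. Convolve $\mu_0$ and $\mu_1$ with the dilates of $\nu_0$ and $\nu_1$ by a factor $\varepsilon$, apply the case already treated, and let $\varepsilon\to0$. This completes Step 4.

Finally, every law in $\mathcal P$ is a limit of simple laws having the same first $m$ moments. To see this, divide the line into finitely many short intervals and two distant half-lines. On each piece, replace the law by a finitely supported measure with the same integrals of $1,x,\dots,x^m,|x|^p$, as the general form of Tchakaloff's theorem permits [3]. The resulting laws converge weakly and have a fixed $p$th absolute moment, so they converge in $\mathcal P$. Step 4 and the continuity of $\mathcal D$ now prove the theorem. □

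Positive homogeneity does the work here that the group structure does in [11]. Without it the conclusion fails, since the continuous functional $|Ee^{iX}|$ has an exact rule with one number.

Coherent measures need not be finite on any $\mathcal L^p$ with $p<\infty$, and they call for a different argument. We show that background risks on different scales detect different features of a unit's rare gains.

**Theorem 2** (exact aggregation of coherent measures). *A coherent deviation measure is exactly aggregable if and only if $\mathcal D=c\mathcal D_0$ for some $c\in(0,1]$, that is,*

$$\mathcal R(X)=(1-c)E[-X]+c\sup[-X].$$

**Proof.** Sufficiency is Example 1. For necessity, let $\Lambda_0$ consist of the measures in the set $\Lambda$ of F4 that are carried by $\{0,1\}$. For these, $\mathcal R_\lambda(X)+EX=\lambda(\{0\})\mathcal D_0(X)$.

Suppose the supremum in F4 is attained in $\Lambda_0$ for every bounded $Y$ with a continuous distribution function. Then $\mathcal D(Y)=c\mathcal D_0(Y)$ for these $Y$, where $c=\max_{\Lambda_0}\lambda(\{0\})$. Adding small independent uniform noise extends the identity to simple r.v.'s, and F1 extends it to $\mathcal L^2$. By D4, $c>0$.

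It remains to rule out the existence of such a $Y$ with no maximizer in $\Lambda_0$. Given one, weak compactness yields $\gamma\in(0,1/2)$ such that

$$\lambda\in\Lambda,\quad \mathcal R_\lambda(Y)\ge\mathcal R(Y)-\gamma\quad\Longrightarrow\quad\lambda([\gamma,1-\gamma])\ge\gamma.\tag{1}$$

Let $T$ be the first unit's report with the mean appended, and let $k$ be its length. Equal values of $T$ give equal values of $\mathcal R(X+Z)$ for every independent simple $Z$. By uniform approximation the same holds for bounded $Z$.

Fix an integer $m>4k/\gamma$ and a small $\eta\in(0,1/2)$. Take disjoint events $A_1,\dots,A_{m+1}$, jointly independent of $Y$, with $P(A_j)=\eta^{2j}$. For $a\in(1,2)^{m+1}$ and $l=1,\dots,m$, put

$$x_j=a_j\eta^{-2j},\qquad X(a)=\sum_jx_j1_{A_j},\qquad s_l=\eta^{-2l-1},\qquad \Gamma_l(a)=\mathcal R(X(a)+s_lY).$$

The $\Gamma_l$ are finite convex functions, so we can fix a point $a$ at which all of them are differentiable.

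Their Jacobian at $a$ has rank at most $k$. Otherwise it would be injective on a subspace of dimension $k+1$. On a small sphere in that subspace we would have $\Gamma(a+z)\ne\Gamma(a-z)$ for every $z$, whereas Borsuk–Ulam gives a $z$ with $T(X(a+z))=T(X(a-z))$.

We now compute the Jacobian. Let $\lambda_l\in\Lambda$ be optimal for $W_l=X(a)+s_lY$, and let $q_{l\alpha}$ be the lower $\alpha$-quantile of $W_l$. As $W_l$ has a continuous distribution function, the event $\{W_l\le q_{l\alpha}\}$ attains the maximum defining $\mathrm{CVaR}_\alpha(W_l)$. Set

$$c_{lj}(\alpha)=\alpha^{-1}P(s_lY+x_j\le q_{l\alpha})\quad(0<\alpha\le1),\qquad c_{lj}(0)=0.$$

Holding that event fixed shows that $(-c_{lj}(\alpha))_j$ is a subgradient at $a$ of $\mathrm{CVaR}_\alpha(X(\cdot)+s_lY)$. This is also true for $\alpha=0$, where the function is constant. Hence $\partial_j\Gamma_l(a)=-\int c_{lj}\,d\lambda_l$, and the $m\times m$ matrix

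$$M_{lj}=\int(c_{lj}-c_{l,j+1})\,d\lambda_l$$

has rank at most $k$.

The entries of $M$ are nonnegative, because the $x_j$ increase. Its row sums are at most $2$, because $P(X(a)=0)\ge1/2$ and

$$\alpha\ge P(X(a)=0)\,P(s_lY\le q_{l\alpha})\ge\tfrac12\alpha\,c_{l1}(\alpha).$$

So $M$ has at most $k$ nonzero eigenvalues, each of modulus at most $2$. Therefore $\operatorname{trace}M\le2k$.

Next we bound the diagonal from below. The difference $\mathrm{CVaR}_\alpha(Y)-\mathrm{CVaR}_\alpha(W_l/s_l)$ is nonnegative and vanishes at $\alpha=0$. It is at most $2(m+1)/(\alpha s_l)$ for $\alpha>0$, and at most $\sup Y-\inf Y$ for $\alpha\le1/2$. Integrate it against a maximizer for $Y$ and use dominated convergence. For small $\eta$, uniformly in $a$ and $l$, this gives

$$\mathcal R_{\lambda_l}(Y)\ge\mathcal R_{\lambda_l}(W_l/s_l)=\mathcal R(W_l/s_l)\ge\mathcal R(Y)-\gamma.$$

Thus (1) applies to each $\lambda_l$.

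For $\alpha\in[\gamma,1-\gamma]$ and small $\eta$, we have $P(Y\le q_{l\alpha}/s_l)\ge\alpha$ and $q_{l\alpha}/s_l\le\sup Y$. Also $x_l/s_l\le2\eta$ and $x_{l+1}/s_l\ge1/\eta$. Since $Y$ is bounded and has a uniformly continuous distribution function, a small enough $\eta$ makes $c_{ll}\ge1/2$ and $c_{l,l+1}=0$ throughout this range. Then $M_{ll}\ge\gamma/2$ for every $l$, so $\operatorname{trace}M\ge m\gamma/2>2k$. This is a contradiction. □

## 4 Aggregation up to a Constant Factor

A regulator might settle for a conservative rule that overstates the deviation by a bounded factor. The following consequence of the Borsuk–Ulam theorem tests whether such a rule exists.

**Proposition 1** (a component that the reports miss). *Let $I$ be a finite set, and let $U_{rj}\in\mathcal L^2$ for $r\in I$ and $j=0,\dots,k$. Suppose $\Delta_{\mathcal D}(n',k)<K$ for some $n'\ge n(k+1)^{|I|}$. Then the elements of $I$ can be given labels in $\{0,\dots,k\}$ with the following property.*

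*Let $n_r\ge0$ be integers with sum at most $n$ that vanish unless $r$ has label $i$. Let $S_j=\sum_rU_{rj}^{(n_r)}$, with independent terms. Then*

$$\mathcal D(S_i)\le K\sum_{j\ne i}\mathcal D(S_j).$$

**Proof.** Suppose first that the $U_{rj}$ are simple, and take them independent. Put $X_r(\theta)=\sum_j\theta_jU_{rj}$ for $\theta$ on the boundary of the cube $[0,1]^{k+1}$. For each unit and each $r$, Borsuk–Ulam provides a $\theta$ such that the unit gives the same report on $X_r(\theta)$ as on $X_r(\mathbf 1-\theta)$. After exchanging the two points if necessary, some coordinate $\theta_i$ equals $1$. Let that unit give $r$ the label $i$.

There are $(k+1)^{|I|}$ labelings, so some labeling is shared by $n$ units. We use this one. For each $r$, give $n_r$ of these units independent copies of $X_r(\theta)$, each unit using its own $\theta$. Give zero to all other units. The total is distributed as $S_i$ plus an independent r.v., so its deviation is at least $\mathcal D(S_i)$, by F2.

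Now replace every $\theta$ by $\mathbf 1-\theta$. No report changes, but the components with index $i$ disappear. By D3 and F2, the new total has deviation at most $\sum_{j\ne i}\mathcal D(S_j)$. Definition 2 gives the inequality.

In general, approximate each $U_{rj}$ in $\mathcal L^2$ by simple conditional expectations, and pass to a subsequence along which the labeling is constant. Use lower semicontinuity on the left side of the inequality and F1 on the right. □

Below, $N_t$ denotes a Poisson r.v. with mean $t$.

**Theorem 3** (bounded aggregation of coherent measures). *A coherent deviation measure is boundedly aggregable if and only if it is equivalent to $\mathcal D_0$.*

**Proof.** Sufficiency is Example 1. Put $d(t)=\mathcal D(N_t)$, so that $0<d(t)\le t$ by D4 and D5. Let $\rho\ge2$ be an integer and let $b>0$. Apply Proposition 1 to the single family $U_j=b^jN_{\rho^{-j}}$, using $\rho^i$ copies if its label is $i$. Then $S_j$ is distributed as $b^jN_{\rho^{i-j}}$. After division by $b^i$ we obtain, for every $n\ge(k+1)\rho^k$,

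$$d(1)\le\Delta_{\mathcal D}(n,k)\sum_{l=1}^k\Big[(b/\rho)^l+b^{-l}d(\rho^l)\Big].\tag{2}$$

For $u>0$ we have $Ee^{u(t-N_t)}\le e^{tu^2/2}$. By Jensen's inequality, an event $B$ of probability $\alpha$ satisfies $uE[t-N_t\,|\,B]\le tu^2/2+\log(1/\alpha)$. Optimizing over $u$, and using $N_t\ge0$, gives

$$\mathrm{CVaR}^\Delta_\alpha(N_t)\le\min\big\{t,\sqrt{2t\log(1/\alpha)}\big\}.\tag{3}$$

Suppose $\mathcal D$ is not equivalent to $\mathcal D_0$. Since $\mathcal D\ge\lambda(\{0\})\mathcal D_0$ for each $\lambda\in\Lambda$, no such $\lambda$ has an atom at zero. The functions

$$\lambda\mapsto\int\min\big\{1,\sqrt{2t^{-1}\log(1/\alpha)}\big\}\,d\lambda(\alpha)$$

are continuous on the compact set $\Lambda$ and decrease to zero as $t\to\infty$. By Dini's theorem and (3), $d(t)/t\to0$.

If $\Delta_{\mathcal D}(n,k)\le K$ for all $n$, take $b=\beta\rho$ in (2) and let $\rho\to\infty$. This gives $d(1)\le K\sum_{l=1}^k\beta^l$ for every $\beta>0$, which contradicts $d(1)>0$. □

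**Theorem 4** (bounded aggregation of finite measures). *A deviation measure that is finite on $\mathcal L^2$ is boundedly aggregable if and only if it is equivalent to $\sigma$.*

**Proof.** Again only necessity needs proof. By F3, $\mathcal D\le C\sigma$ for some $C\ge1$. Suppose that $\Delta_{\mathcal D}(n,k)<K$ for all $n$, but that $\mathcal D/\sigma$ has infimum zero on the nonconstant r.v.'s.

*Step 1: reduction to common building blocks.*

By a *dyadic sum* we mean a finite sum $V=\sum_r2^rN_{t_r}$ of independent terms, with integer exponents $r$ and positive rational $t_r$. We show that $\mathcal D/\sigma$ may be assumed to have infimum zero on such sums.

By continuity there are simple r.v.'s $X$ with rational probabilities, mean $0$, variance $1$ and arbitrarily small $\mathcal D(X)$. Let $S$ be the sum of $N$ independent copies of $X$, where $N$ is an independent Poisson r.v. with mean $1$. Then $\sigma(S)=1$. The r.v. $S1_{\{N\le m\}}$ is a conditional expectation of the sum of the first $m$ copies. Therefore

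$$\mathcal D(S)\le m\mathcal D(X)+C\big(E[N1_{\{N>m\}}]\big)^{1/2}.$$

Choosing first $m$ and then $X$ makes this as small as we please.

Now $S$ is distributed as the independent sum $\sum_xxN_{P(X=x)}$. Keep the terms of one sign, chosen to carry at least half of the variance, and round each $|x|$ down to a power of $2$. By F2 the deviation does not increase, while the variance remains at least $1/8$. One of the two signs occurs with arbitrarily small deviations. The reflection $X\mapsto\mathcal D(-X)$ has the same error factors as $\mathcal D$, so we may take that sign to be positive.

*Step 2: a sequence of tests.*

Write $V^{[M]}=M^{-1/2}V^{(M)}$ and $\kappa=\mathcal D(G)>0$. Then

$$\sigma(V^{[M]})=\sigma(V),\qquad \mathcal D(V^{[M]})\le\sqrt M\,\mathcal D(V),\qquad \lim_{M\to\infty}\mathcal D(V^{[M]})=\kappa\sigma(V).$$

The limit follows from the central limit theorem and F3, since the variances are constant.

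Fix $\beta\in(0,1)$. For $i=0,\dots,k$ in turn, choose a dyadic sum $V_i$ with

$$\sqrt{M_j}\,\mathcal D(V_i)\le\beta^{i+1}\sigma(V_i)\quad\text{for all }j<i.$$

Then choose $M_i$ so that $\mathcal D(V^{[M_i]})\ge\kappa\sigma(V)/2$ for each of the finitely many subsums $V$ of $V_i$.

*Step 3: one of the tests defeats the reports.*

Choose $\tau>0$ such that all the intensities $t_r$ in $V_0,\dots,V_k$ are integer multiples of $\tau$. Choose an integer $h\ge1$ such that all their exponents lie in $[-h,h]$. Apply Proposition 1 to

$$I=\{1,\dots,2h\},\qquad U_{rj}=\beta^j2^rN_\tau^{[M_j]},$$

with $n$ at least as large as $\sum_rt_r/\tau$ for every $V_i$. Some label $i$ is carried by at least $2h/(k+1)$ elements of $I$.

For each of the $4h$ integers $z$ from $1-h$ to $3h$, form the subsum of $V_i$ with those exponents $r$ for which $r+z$ lies in $I$ and has label $i$. Each term of $V_i$ is retained for at least $2h/(k+1)$ values of $z$. So for some $z$ the subsum $V$ satisfies

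$$\sigma^2(V)\ge\frac{\sigma^2(V_i)}{2k+2}.$$

Take $n_{r+z}=t_r/\tau$ for the retained exponents, and let the other multiplicities be zero. The r.v. $S_j$ of Proposition 1 is then distributed as $\beta^j2^zV^{[M_j]}$. For $j<i$, the choice of $V_i$ and F2 give $\mathcal D(V^{[M_j]})\le\beta^{i+1}\sigma(V_i)$. For $j>i$ we have $\mathcal D(V^{[M_j]})\le C\sigma(V_i)$. Dividing the inequality of Proposition 1 by $2^z\sigma(V_i)$ yields

$$\frac{\kappa\,\beta^i}{2\sqrt{2k+2}}\le KCk\,\beta^{i+1}.$$

This is false for small $\beta$. □

## 5 Error Rates for CVaR

By Theorem 3, the error factor for CVaR-deviation is unbounded in $n$ for every fixed $k$. We now find its order, uniformly in both variables.

It is convenient to work with $H_X(\alpha)=\alpha\,\mathrm{CVaR}^\Delta_\alpha(X)$. This function is concave on $[0,1]$, vanishes at the endpoints, and has maximum $\frac12E|X-EX|$. Hence

$$\tfrac12\min\{\alpha,1-\alpha\}\,E|X-EX|\le H_X(\alpha)\le\tfrac12E|X-EX|.\tag{4}$$

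**Theorem 5** (the optimal error factor). *The following hold for all $n,k\ge1$, with positive constants depending only on $\mathcal D$.*

(a) *If $\mathcal D$ is coherent and $\mathcal D(G)<\infty$, then $\Delta_{\mathcal D}(n,k)\ge c\,n^{1/(4k)}$.*

(b) *If $\mathcal D$ is equivalent to $E|X-EX|$, then $\Delta_{\mathcal D}(n,k)\le C\,n^{1/(4k)}$.*

*Both bounds apply to $\mathrm{CVaR}^\Delta_\alpha$ for $0<\alpha<1$. They also apply to every mixture $\int\mathrm{CVaR}^\Delta_\alpha\,d\lambda(\alpha)$ in which $\lambda$ is a probability measure on $(0,1)$ with $\int\alpha^{-1}d\lambda<\infty$.*

**Proof.** The last assertions follow from (4) and the coherency of these measures.

(a) The quantity $\mathrm{CVaR}_\alpha(G)$ is nonnegative and is asymptotic to $\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$. So $\sqrt{\log(1/\alpha)}\le C_0+\mathrm{CVaR}_\alpha(G)$ for an absolute constant $C_0$. By (3) and F4,

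$$d(t)\le C_1\sqrt t,\qquad C_1=\sqrt2\,\big(C_0+\mathcal D(G)\big).$$

Let $\rho=\lfloor(n/(k+1))^{1/k}\rfloor$, and note that $(k+1)^{1/k}\le2$. If $\rho\le1$, then $n^{1/k}<4$, and the trivial bound $\Delta_{\mathcal D}\ge1$ suffices. Otherwise $\rho\ge n^{1/k}/4$. Inequality (2), which holds for every coherent measure, then gives with $b=\rho^{3/4}$

$$d(1)\le\Delta_{\mathcal D}(n,k)(1+C_1)\sum_{l\ge1}\rho^{-l/4}\le\Delta_{\mathcal D}(n,k)\,\frac{1+C_1}{1-2^{-1/4}}\,\rho^{-1/4}.$$

This proves (a).

(b) Center all the r.v.'s. For $X\ne0$ put

$$g_X(s)=E\min\{X^2/s^2,\ |X|/s\}.$$

This function decreases continuously and strictly from $\infty$ to $0$. We use the following known estimate [9], [8]. If the $X_i$ are independent, centered and not all zero, and $s$ solves $\sum_ig_{X_i}(s)=1$, then $E|\sum_iX_i|$ lies between two absolute positive multiples of $s$.

Let $s_X(u)$ solve $g_X(s)=1/u$, and put $s_0(u)=0$. Since $sg_X(s)$ is nonincreasing and $s^2g_X(s)$ is nondecreasing, the ratio $s_X(u)/s_X(u')$ lies between $u/u'$ and $\sqrt{u/u'}$. Let every unit report

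$$s_X(u_1),\dots,s_X(u_k),\qquad u_j=n^{(2j-1)/(2k)}.$$

These numbers are continuous in the outcomes. At $X=0$ this follows from $s_X(u)\le uE|X|$.

Put $\Theta=n^{1/(4k)}$. Each $u\in[1,n]$ is within a factor $\Theta^2$ of some $u_j$. Consequently, if $X$ and $X'$ have the same report,

$$s_X(u)\le\Theta\,s_{X'}(u)\quad\text{for }1\le u\le n.$$

Consider two independent families $X_i$ and $X_i'$ with the same reports. They have the same zero members, which we discard; if none remain, there is nothing to prove. Let $s$ and $s'$ be the corresponding solutions in the estimate above. Define $u\in[1,n]$, for a given $i$, by $1/u=\max\{g_{X_i'}(s'),1/n\}$. Then $s_{X_i'}(u)\le s'$, so $s_{X_i}(u)\le\Theta s'$, and

$$g_{X_i}(\Theta s')\le g_{X_i'}(s')+1/n.$$

Summing gives $\sum_ig_{X_i}(\Theta s')\le2$. Doubling the argument at least halves each term, so $s\le2\Theta s'$.

Any two totals compatible with the same reports therefore have deviations within a factor $C\Theta$ of each other. Take $F$ to be the supremum of the compatible deviations. □

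Part (a) shows that a fixed error factor for CVaR requires $k$ of order at least $\log n$. That order also suffices for error factors close to $1$, and the units need report nothing but values of CVaR-deviation.

**Theorem 6** (accurate aggregation from logarithmic reports). *Let $\varepsilon,\beta\in(0,1/2]$ and $n\ge1$. There is a list of $O\big(\varepsilon^{-1}\log(n/(\varepsilon\beta))\big)$ levels with the following property. From the CVaR-deviations of independent simple $X_1,\dots,X_n$ at these levels, one can construct the law of an r.v. $\hat S$ such that $S=X_1+\dots+X_n$ satisfies*

$$\mathrm{CVaR}^\Delta_\alpha(\hat S)\le\mathrm{CVaR}^\Delta_\alpha(S)\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathrm{CVaR}^\Delta_\alpha(\hat S)\quad\text{for all }\alpha\in[\beta,1-\beta].$$

**Proof.** Center all the r.v.'s. The inequality $H_X\le H_{X'}$ on $[0,1]$ then expresses the convex order, which is preserved by independent sums [19].

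Put $u_0=\varepsilon\beta^2/(16n)$, and define $u_{j+1}=\min\{(1+\varepsilon)u_j,1/2\}$ until $1/2$ is reached. Use the levels $u_j$ and $1-u_j$. Let $\hat X_i$ be obtained by averaging the quantile function of $X_i$ over each interval into which these levels divide $(0,1)$. Then $H_{\hat X_i}$ is the linear interpolant of $H_{X_i}$, so the report determines the law of $\hat X_i$. Let $X_i^\circ$ be obtained by averaging only over $(0,u_0)$ and $(1-u_0,1)$. Denote the respective independent sums by $\hat S$ and $S^\circ$.

By concavity, $H_{X_i}(u)/u$ is nonincreasing and $H_{X_i}(u)/(1-u)$ is nondecreasing. Between consecutive levels, $H_{X_i}$ is therefore at most $1+\varepsilon$ times either endpoint value. On the two outer intervals, $H_{X_i^\circ}=H_{\hat X_i}$. Thus $H_{X_i^\circ}\le(1+\varepsilon)H_{\hat X_i}$ everywhere, and we obtain

$$H_{\hat S}\le H_S,\qquad H_{S^\circ}\le(1+\varepsilon)H_{\hat S}.$$

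It remains to show that $H_S(\alpha)-H_{S^\circ}(\alpha)\le\varepsilon H_S(\alpha)$. The minimization formula for CVaR [15] reads

$$H_X(\alpha)=\min_cE\big[\tfrac12|X-c|+(\alpha-\tfrac12)(X-c)\big],$$

with the minimum attained at an $\alpha$-quantile. Let $c$ be such a quantile of $S^\circ$. Then $|c|\le E|S^\circ|/\beta\le E|S|/\beta$, and

$$H_S(\alpha)-H_{S^\circ}(\alpha)\le\tfrac12\big(E|S-c|-E|S^\circ-c|\big).$$

Replace the $X_i$ by the $X_i^\circ$ one at a time. At step $i$, let $Z$ be the sum of the other terms and let $b$ be a median of $X_i$. By Jensen's inequality, $E|Z|\le E|S|$ and $|b|\le2E|X_i|\le2E|S|$. The r.v.'s $X_i$ and $X_i^\circ$ agree outside an event $B$ of probability $2u_0$ that is independent of $Z$. Since $X_i-b$ does not change sign within either tail,

$$E\big[|X_i-b|1_B\big]=E\big[|X_i^\circ-b|1_B\big].$$

The step therefore changes the expected distance from $c$ by at most

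$$2P(B)\,E|Z+b-c|\le16u_0E|S|/\beta.$$

Summing over $i$ and using (4), we conclude that

$$H_S(\alpha)-H_{S^\circ}(\alpha)\le8nu_0E|S|/\beta=\tfrac12\varepsilon\beta\,E|S|\le\varepsilon H_S(\alpha).\qquad\square$$

## 6 Conclusions

Within the law-invariant, lower semicontinuous framework used here, aggregation from finitely many continuous statistics distinguishes two of the examples in [16]. Standard deviation stands alone among the measures finite on $\mathcal L^2$, and the lower range stands alone among the coherent ones. This holds up to a multiple when the rule is exact, and up to equivalence when its error factor is bounded.

For CVaR, no reporting form of fixed length can keep the worst-case error factor bounded as the number of independent units grows. With $k$ entries the best factor has the order $n^{1/(4k)}$, while a form whose length grows like $\log n$ attains any prescribed relative accuracy.

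We have not classified the aggregable measures outside the stated classes, and Example 3 shows that some exist. The lower bounds on the error factor concern reports sent once, and do not cover repeated exchanges with the center. The dependence on $\varepsilon$ in Theorem 6 is not claimed to be optimal.

## References

[1] H. Abelson, Lower Bounds on Information Transfer in Distributed Computations, *Journal of the ACM* **27** (1980), 384–392.

[2] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, Coherent Measures of Risk, *Mathematical Finance* **9** (1999), 203–228.

[3] C. Bayer, J. Teichmann, The Proof of Tchakaloff's Theorem, *Proceedings of the American Mathematical Society* **134** (2006), 3035–3040.

[4] M.Sh. Braverman, *Independent Random Variables and Rearrangement Invariant Spaces*, Cambridge University Press, 1994.

[5] R.-A. Dana, A Representation Result for Concave Schur Concave Functions, *Mathematical Finance* **15** (2005), 613–634.

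[6] R.A. DeVore, R. Howard, C. Micchelli, Optimal Nonlinear Approximation, *Manuscripta Mathematica* **63** (1989), 469–478.

[7] H.U. Gerber, M.J. Goovaerts, On the Representation of Additive Principles of Premium Calculation, *Scandinavian Actuarial Journal* (1981), 221–227.

[8] W.B. Johnson, G. Schechtman, Sums of Independent Random Variables in Rearrangement Invariant Function Spaces, *Annals of Probability* **17** (1989), 789–808.

[9] M.J. Klass, Precision Bounds for the Relative Error in the Approximation of $E|S_n|$ and Extensions, *Annals of Probability* **8** (1980), 350–367.

[10] S. Kusuoka, On Law Invariant Coherent Risk Measures, *Advances in Mathematical Economics* **3** (2001), 83–95.

[11] L. Mattner, Cumulants Are Universal Homomorphisms into Hausdorff Groups, *Probability Theory and Related Fields* **130** (2004), 151–166.

[12] K. Mount, S. Reiter, The Informational Size of Message Spaces, *Journal of Economic Theory* **8** (1974), 161–192.

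[13] X. Mu, L. Pomatto, P. Strack, O. Tamuz, Monotone Additive Statistics, *Econometrica* **92** (2024), 995–1031.

[14] D. Pfeifer, D. Strassburger, Solvency II: Stability Problems with the SCR Aggregation Formula, *Scandinavian Actuarial Journal* (2008), 61–77.

[15] R.T. Rockafellar, S. Uryasev, Conditional Value-at-Risk for General Loss Distributions, *Journal of Banking and Finance* **26** (2002), 1443–1471.

[16] R.T. Rockafellar, S. Uryasev, M. Zabarankin, *Deviation Measures in Risk Analysis and Optimization*, Research Report 2002-7, Department of Industrial and Systems Engineering, University of Florida, version of June 8, 2003.

[17] H.P. Rosenthal, On the Subspaces of $L^p$ $(p>2)$ Spanned by Sequences of Independent Random Variables, *Israel Journal of Mathematics* **8** (1970), 273–303.

[18] I.Z. Ruzsa, G.J. Székely, *Algebraic Probability Theory*, Wiley, 1988.

[19] M. Shaked, J.G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

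[20] M. Whitmeyer, Two Moments for Risk-Monotone Additive Statistics, preprint, arXiv:2608.10883, 2026.
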